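\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\title{Transformer Inference at the Sequential Shannon Limit:\\
The Compressed Context as Its Own Working Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\KV}{\mathrm{KV}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\maketitle

\begin{abstract}
A transformer's KV cache is a function of its tokens, so its entropy is at most
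that of the text: a few bits per position. Magarshak~\cite{magarshak} proposed
this \emph{sequential Shannon limit} as the target for cache compression. However,
it bounds only the length of a description. Decoding an entropy-coded token
requires running the model on all earlier tokens, and keeping those tokens
available gives up the saving.

We prove that the limit is attained by the \emph{total working memory} of exact
inference. For every fixed log-precision transformer with bounded output logits,
and every context $x$ of at most $n$ tokens, a deterministic online algorithm
appends tokens, computes next-token distributions and returns any KV entry using
\[
  -\log_2 P_{\M}(x)+O\bigl(\sqrt{n\log n}\bigr)
\]
writable bits, all scratch space included. Nothing is assumed about the attention
pattern, and the result extends to every autoregressive model computable in small
space. The leading term is optimal for every model. The second term has the order
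of the margin that a biased coin already needs to avoid overflow with probability
$1-1/n$.

The algorithm uses the code of later tokens as the workspace in which it decodes
earlier ones, and restores that code afterwards. It builds on the catalytic method
of Cook and Mertz. An operation takes time $2^{O(\sqrt{n\log n})}$, so the result
determines how much memory exact inference needs but does not give a practical codec.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A transformer keeps a key and a value for each position, layer and head. In a large
model this is on the order of a million bits per token, even after
quantization~\cite{kivi,turbo}. Yet all these vectors are determined by the text.
Magarshak~\cite{magarshak} used this to bound the conditional entropy of a cache
entry by that of its token. At perplexity 10--20, the bound is 3.3--4.3 bits per
position. Can inference be carried out in that much memory?

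\paragraph{What an entropy bound leaves open.}
Arithmetic coding stores a context $x$ in about $-\log_2P_{\M}(x)$ bits. The
difficulty is in using the stored context. To decode token $i$, we need the model's
distribution at position $i$, and that distribution can depend on all $i-1$ earlier
tokens. If we keep the earlier tokens, we pay $\log_2|V|$ bits for each, where $V$
is the vocabulary. If we decode them on demand, the recursion has depth $i$ and its
stack is larger still. The predictive coder of~\cite{magarshak} has the same
dependency: its read step takes the preceding context as given.

Thus it was unclear whether the limit could be reached even with unlimited time.
The best general bound we know of comes from storing the tokens and recomputing
activations in logarithmic space~\cite{ms23,peng}. A succinct string representation
reduces the token cost to the empirical entropy of order $o(\log n)$~\cite{sg,fv}.
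That captures short-range statistics only. It misses everything the model predicts
by long-range retrieval or by computation.

\paragraph{This paper.}
We show that the context never has to be expanded. Write $S(x)=-\log_2P_{\M}(x)$
for its surprisal.

\begin{enumerate}[leftmargin=2em]
\item \textbf{The working-memory bound} (Theorem~\ref{thm:main},
  Corollary~\ref{cor:regular}). A fixed log-precision transformer with bounded
  output logits can be run exactly in $S(x)+O(\sqrt{n\log n})$ bits, for every
  context $x$. Tokens may be sampled by the model or supplied by an adversary.
  The general theorem allows growing depth and vocabulary, and replaces bounded
  logits by a condition on the text.

\item \textbf{Optimality} (Proposition~\ref{prop:converse},
  Corollary~\ref{cor:budget}). Together with the classical converse, this
  determines the optimal memory of each such model to within
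  $O(\sqrt{n\log n})$ bits.

\item \textbf{Many sessions} (Corollary~\ref{cor:trie}). A collection of sessions
  can be served in the total surprisal of the edges of its prefix trie, plus the
  same overhead and $O(\log n)$ bits per session. This realizes both savings sought
  in~\cite{magarshak}, prediction and prefix sharing, in working memory.
\end{enumerate}

\paragraph{Why the limit can be reached.}
A \emph{catalytic} algorithm computes in memory that already holds arbitrary data,
and returns the data unchanged~\cite{bckls}. We adapt the method of Cook and
Mertz~\cite{cm} to decode a block of $b$ tokens with about $b$ borrowed bits and
only about $\sqrt b$ free bits.

The bits to borrow are already present. Decoding is causal, so the code of later
tokens is idle while earlier tokens are decoded. The further back a block lies, the
more code follows it, and the longer the block can be. Block lengths therefore grow
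geometrically toward the past. The recursion has logarithmic depth in blocks, and
the square roots of the block lengths sum to $O(\sqrt n)$. The unpredictable part
of the text supplies the space needed to recompute the predictable part.

\paragraph{Organization.}
Section~\ref{sec:background} defines the models and recalls two tools.
Section~\ref{sec:bound} states the main theorem and proves its converse.
Sections~\ref{sec:code} and~\ref{sec:borrow} construct the code and the decoder, and
Section~\ref{sec:compose} combines them. Sections~\ref{sec:related}
and~\ref{sec:discussion} cover earlier work and what remains open.

\section{Background}
\label{sec:background}

Logarithms have base two. We fix a maximum context length $n\ge2$ and an ordered
vocabulary $V$ with $|V|\ge2$, and put $v=\lceil\log|V|\rceil$.

\subsection{The Space of an Autoregressive Model}

\begin{definition}[Model of space $s$]
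\label{def:model}
A \emph{model} $\M$ is a deterministic machine with read-only random access to a
parameter string $\theta$ and a context $x\in V^{\le n}$. Given $t\in V$, it outputs
an integer $0\le a(t\mid x)<2^s$. These integers satisfy
$Z(x)=\sum_ta(t\mid x)>0$ and define
\[
  P_{\M}(t\mid x)=a(t\mid x)/Z(x).
\]
Given $i\le|x|$, the machine can also output any specified bit of a cache entry
$\KV_i$, which is a function of $x_{\le i}$. The model has \emph{space $s$} if its
configuration, including read addresses, always fits in $s$ bits. We take
$s\ge v+\log n$.
\end{definition}

The definition assumes that the context is available for free. Our task is to remove
that assumption. With it, transformers are known to need little
space~\cite{ms23,peng}; we include the argument to fix conventions.

A \emph{$p$-bit transformer} computes with $p$-bit scalars. Its scalar operations,
including rounding, nonlinearities and positional encodings, run in space
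$O(p+\log n)$. Sums are accumulated in index order. If $\zeta_t$ are the output
logits, $a(t\mid x)$ is $2^p\exp(\zeta_t-\max_{t'}\zeta_{t'})$ rounded to an integer.
Attention may be soft or hard.

\begin{lemma}[Transformers have small space]
\label{lem:transformer}
An $L$-layer $p$-bit transformer has space $O(L(p+\log(n|\theta|)))$.
\end{lemma}

\begin{proof}
The scalars of the forward pass form a directed acyclic graph of depth $O(L)$, since
each layer has a constant number of stages. Every scalar has a name of
$O(\log(n|\theta|))$ bits. It is obtained from its parents by a scalar operation, a
sum of products, or a maximum. Evaluate the graph depth first, recomputing a parent
whenever it is needed. Each level of the recursion holds a name, a loop index and a
constant number of scalars.
\end{proof}

\begin{definition}[Regular model]
A family of models, one for each $n$, with a common machine and vocabulary, is
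\emph{regular} if $s=O(\log n)$ and all next-token probabilities are at least some
constant $\gamma>0$.
\end{definition}

A fixed transformer with $p=\Theta(\log n)$ and bounded output logits is regular for
large $n$. A final normalization layer suffices to bound the output logits. No bound
on the attention scores is needed.

\subsection{Arithmetic in Small Space}

\begin{fact}[\cite{cdl,hab}]
\label{fact:arith}
Given integers in binary of total length $D$, any bit of their sum or product can be
computed in space $O(\log D)$. The same holds for the comparison and the integer
quotient of two such integers.
\end{fact}

We also use the usual composition rule. If one small-space procedure reads the output
of another, it can recompute each bit on demand, and the space bounds add.

\subsection{Removing an Unknown Mask}

The next identity is the basis of the Cook--Mertz method~\cite{cm}.

\begin{lemma}[Line sum]
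\label{lem:line}
Let $\F$ be the field with $2^r$ elements, and let $\Phi$ be a polynomial over $\F$
of total degree less than $2^r-1$. For all vectors $\tau$ and $y$,
\[
  \sum_{\lambda\in\F\setminus\{0\}}\Phi(\lambda\tau+y)=\Phi(y).
\]
\end{lemma}

\begin{proof}
As a polynomial in $\lambda$, the summand has constant term $\Phi(y)$ and degree less
than $2^r-1$. The sum $\sum_{\lambda\ne0}\lambda^e$ is zero for $0<e<2^r-1$. For
$e=0$ it is one, because $2^r-1$ is odd.
\end{proof}

An irreducible polynomial of degree $r$ can be found by exhaustive search in space
$O(r)$. Field arithmetic then takes space $O(r)$, and every $r$-bit string represents
a field element.

\section{The Working-Memory Bound}
\label{sec:bound}

\subsection{Setup and Notation}

For a context $x$ of positive probability and $0\le i\le j\le|x|$, let
\[
  S_x(i,j)=\sum_{k=i+1}^{j}-\log P_{\M}(x_k\mid x_{<k}),
  \qquad S(x)=S_x(0,|x|).
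\]
Thus $S(x)/|x|$ is the logarithm of the model's perplexity on $x$.

\begin{definition}[Exact cache]
\label{def:cache}
An \emph{exact cache} for $\M$ is a deterministic algorithm that maintains a context
$x$, initially empty, under the following operations.
\begin{itemize}[leftmargin=2em]
\item \textsc{Append}$(t)$ adds $t$, provided that $|x|<n$ and
  $P_{\M}(t\mid x)>0$. \textsc{Pop} removes the last token.
\item \textsc{Token}$(i)$ outputs $x_i$, and \textsc{Entry}$(i)$ outputs $\KV_i$.
\item \textsc{Predict} outputs $a(t\mid x)$ for all $t\in V$.
\end{itemize}
The algorithm has read-only access to $\theta$, $n$ and $s$, and its output is
write-only. It has no other copy of the context. Its entire writable state, including
counters and the call stack, lies in one array of bits, initially zero. An operation
\emph{uses at most $M$ bits} if all cells after the first $M$ are zero and untouched
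throughout the operation.
\end{definition}

\begin{definition}[Spread]
A context $x$ is \emph{$(h,B)$-spread} if
$S_x(i,j)\ge h(j-i)-B$ for all $0\le i\le j\le|x|$.
\end{definition}

For example, suppose that every window of $u$ tokens has perplexity at least $2^h$,
given its past. Cutting a substring into windows shows that $x$ is $(h,hu)$-spread.

\subsection{The Main Bound}

\begin{theorem}[Working-memory bound]
\label{thm:main}
Every model of space $s$ has an exact cache with the following property. Consider any
operation, and let $x$ be the longer of the contexts before and after it. If $x$ is
$(h,B)$-spread, where $0<h\le v$ and $B\ge0$, then the operation uses at most
$S(x)+O(\rho)$ bits, where
\[
  \rho=B+v\sqrt{\frac{ns}{h}}+\frac vh\,s^2\log n .
\]
It takes time $2^{O(\rho)}$. The algorithm is not given $h$ or $B$. The algorithm and
the implied constants depend only on the model's machine, and not on $\theta$ or $x$.
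\end{theorem}

The proof occupies Sections~\ref{sec:code}--\ref{sec:compose}.

\begin{corollary}[Inference at the Shannon limit]
\label{cor:regular}
A regular model has an exact cache that uses
\[
  S(x)+O\bigl(\sqrt{n\log n}\bigr)
\]
bits on every context $x$.
\end{corollary}

\begin{proof}
Every token has probability at most $1-\gamma$. Hence every context is
$(h,0)$-spread for the constant $h=-\log(1-\gamma)\le1$. Apply
Theorem~\ref{thm:main} with $v=O(1)$ and $s=O(\log n)$.
\end{proof}

\begin{remark}[Other regimes]
\label{rem:regimes}
Keep the vocabulary fixed.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item For $s=O(\log n)$, bounded logits can be replaced by the condition that each
  window of $\lceil\sqrt n\rceil$ tokens has perplexity at least a constant greater
  than one. Text of this kind with overall perplexity 10--20 is processed in
  $\log10+o(1)$ to $\log20+o(1)$ bits per token.
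\item For log-precision transformers of polynomial size and depth $L$, and constant
  $h$, the overhead is $O(B+\sqrt{nL\log n}+L^2\log^3n)$. Width enters only through
  its logarithm.
\item Every context is $(B/n,B)$-spread. For $s=O(\log n)$, taking
  $B=n^{2/3}\log^{1/3}n$ shows that the overhead is $O(B)=o(n)$ with no assumption
  on the probabilities at all.
\end{enumerate}
\end{remark}

\subsection{Tightness}

The converse is the classical counting argument for lossless codes; see~\cite{kv}.
Fix an exact cache. Let $\mu(x)$ be the memory used by the last operation when
$x\in V^n$ is appended to the empty context.

\begin{proposition}[Converse]
\label{prop:converse}
Draw $x\in V^n$ from $P_{\M}$. For every integer $M\ge0$ and every $k\ge0$,
\[
  \Pr[\mu(x)\le M,\ S(x)\ge M+k]\le2^{-k}.
\]
Consequently $\Pr[\mu(x)\le S(x)-k]\le(2ns+1)2^{-k}$, and
$\mathbb E\mu(x)\ge\mathbb ES(x)-O(\log(ns))$.
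\end{proposition}

\begin{proof}
The operation \textsc{Token} recovers $x$ from the array. So at most $2^M$ contexts
have $\mu(x)\le M$. Each of them with $S(x)\ge M+k$ has probability at most
$2^{-M-k}$. This proves the first claim. Since $S(x)\le n(s+v)\le2ns$, a union bound
over $0\le M\le2ns$ gives the second. Integrating over $k$ gives the third.
\end{proof}

If the cache entries determine the tokens, as in the setting of~\cite{magarshak},
the same proof works using \textsc{Entry} alone. In that case
$\mathbb ES(x)=H(\KV_{\le n})$. For a regular model, the optimal expected working
memory therefore lies between
\[
  H(\KV_{\le n})-O(\log n)
  \qquad\text{and}\qquad
  H(\KV_{\le n})+O\bigl(\sqrt{n\log n}\bigr).
\]

One can also ask for a fixed budget. Let $M^*(\delta)$ be the least $M$ for which
some exact cache uses at most $M$ bits in all operations on prefixes of $x$, with
probability at least $1-\delta$ over $x\sim P_{\M}$. Let
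$Q(\delta)=\min\{q:\Pr[S(x)>q]\le\delta\}$.

\begin{corollary}[Optimal memory budget]
\label{cor:budget}
For a regular model and $0<\delta<1/2$,
\[
  Q(2\delta)-\log(1/\delta)\;\le\;M^*(\delta)\;\le\;
  Q(\delta)+O\bigl(\sqrt{n\log n}\bigr).
\]
Moreover, let $H_i$ be the entropy of $P_{\M}(\cdot\mid x_{<i})$. With probability at
least $1-1/n$, the cache of Theorem~\ref{thm:main} uses at most
$\sum_{i=1}^nH_i+O(\sqrt{n\log n})$ bits. There is a regular model for which no exact
cache achieves this with $o(\sqrt{n\log n})$ as the second term.
\end{corollary}

\begin{proof}
Surprisal is nondecreasing along prefixes, so Corollary~\ref{cor:regular} gives the
upper bound. If a budget $M$ suffices, Proposition~\ref{prop:converse} gives
$\Pr[S(x)\ge M+\log(1/\delta)]\le2\delta$, which is the lower bound.

The terms $-\log P_{\M}(x_i\mid x_{<i})-H_i$ are martingale differences bounded by
$\log(1/\gamma)$. Azuma's inequality gives the second assertion. For the last, take
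independent binary tokens with probabilities $1/4$ and $3/4$, and entropy $H$. The
surprisal is an affine function of a binomial variable. Standard binomial tail
estimates give $Q(2/n)=nH+\Theta(\sqrt{n\log n})$, and the lower bound applies.
\end{proof}

The last assertion comes from fluctuations of the surprisal. It does not say that the
distance from $S(x)$ in Corollary~\ref{cor:regular} is optimal. We return to that
question in Section~\ref{sec:barrier}.

\section{Layer 1: A Code with an Idle Suffix}
\label{sec:code}

\subsection{Words and Chunks}

Set
\[
  g=\lceil s/v\rceil,\qquad w=gv,\qquad N=\lceil n/g\rceil,\qquad
  m=\lceil\sqrt N\rceil .
\]
Then $s\le w\le2s$. A \emph{word} is a group of $g$ consecutive tokens, viewed as an
element of $\W=\{0,1\}^w$. We write $y_1,y_2,\ldots$ for the words of the context. A
\emph{chunk} is a group of $m$ consecutive words. The context consists of $K\le m$
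complete chunks and a remainder, which is kept uncompressed in a buffer of $mw$ bits.

Each complete chunk receives its own arithmetic codeword~\cite{wnc}. The coding
interval is reset at the start of a chunk, but the model remains conditioned on the
entire past. Let $x'$ be the context preceding the chunk. For a token string
$u=u_1\cdots u_i$, put
\[
  a_j=a(u_j\mid x'u_{<j}),\qquad
  C_j=\sum_{t<u_j}a(t\mid x'u_{<j}),\qquad
  Z_j=Z(x'u_{<j}),
\]
and define
\[
  P(u)=\prod_{j\le i}\frac{a_j}{Z_j},\qquad
  \alpha(u)=\sum_{j\le i}P(u_{<j})\frac{C_j}{Z_j},\qquad
  I(u)=[\alpha(u),\alpha(u)+P(u)).
\]
The empty string has interval $[0,1)$, and the intervals $I(ut)$, $t\in V$, partition
$I(u)$.

\begin{definition}[Codeword]
If chunk $k$ consists of the tokens $u$, its codeword is the integer
$z_k=\lceil2^{\ell_k}\alpha(u)\rceil$, written with exactly
$\ell_k=\lceil-\log P(u)\rceil$ bits.
\end{definition}

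Since $2^{-\ell_k}\le P(u)$, we have $z_k2^{-\ell_k}\in I(u)$. In particular, $z_k$
fits in $\ell_k$ bits. We store $z_1\cdots z_K$ and a table of the lengths $\ell_k$.
Both bounds in the following estimate will be used:
\begin{equation}
\label{eq:length}
  S_x((k-1)gm,kgm)\;\le\;\ell_k\;<\;S_x((k-1)gm,kgm)+1 .
\end{equation}
The upper bound limits the storage. The lower bound guarantees that there are bits to
borrow.

\subsection{Decoding One Word}

\begin{lemma}[Local coding procedures]
\label{lem:local}
\leavevmode
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item Given read access to the tokens through chunk $k$, we can compute $\ell_k$ and
  any bit of $z_k$ in space $O(w)$.
\item There is a machine $\mathcal D$ of space $O(w)$ that computes any word $y_j$ of
  chunk $k$ from $j$ and read access to $y_1,\ldots,y_{j-1}$, to $z_k$ and $\ell_k$,
  and to $\theta$. It reads no other codeword.
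\end{enumerate}
\end{lemma}

\begin{proof}
Each of $a_j,C_j,Z_j$ has $O(s)$ bits and can be recomputed in space $O(s)$ by running
the model. For one chunk, these integers and the codeword have total length $O(ns)$.
After multiplication by $\prod_jZ_j$, both $P(u)$ and $\alpha(u)$ are sums of products
of these integers. By Fact~\ref{fact:arith}, the comparisons and the quotient that
define $\ell_k$ and $z_k$ take additional space $O(\log(ns))=O(w)$. This proves~(a).

For~(b), find the $g$ tokens of $y_j$ in order, keeping those already found in $w$
bits. Let $u$ be the part of the chunk known so far. The next token is the unique $t$
with $z_k2^{-\ell_k}\in I(ut)$. Each candidate is tested as in~(a).
\end{proof}

\section{Layer 2: Decoding in Borrowed Memory}
\label{sec:borrow}

Throughout this section, the context and its codewords are fixed. We construct a
procedure that returns a requested word without being given the earlier words.

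\subsection{The Decoder as a Polynomial}

Fix $j$, and regard the true codeword and the parameters as constants of
$\mathcal D$. Its configurations form a set $\Gamma$ of size $T=2^{O(w)}$. We take $T$
to be a power of two, the same for all $j$. In one step, the machine reads at most one
of the earlier words and moves to a new configuration. Halting configurations move to
themselves. A configuration that attempts an illegal read, or tries to exceed the
space bound, halts without output. The transition rule is then defined on every
history, including histories that do not occur.

Let $r=\lceil\log(NT2^w+2)\rceil$, so that $w\le r=O(w)$. Let $\F$ be the field with
$2^r$ elements. We identify $\W$ with a subset of $\F$ by padding with zeros.

\begin{lemma}[Indicator polynomials]
\label{lem:indicator}
For every $j\le Km$ and $e\in\W$ there is a polynomial $E_{j,e}(Y_1,\ldots,Y_{j-1})$
of degree at most $T2^w$ such that
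\[
  E_{j,e}(y_1,\ldots,y_{j-1})=\mathbf 1[e=y_j].
\]
It can be evaluated at any point of $\F^{j-1}$ in space $O(w^2)$, with $2^{O(w^2)}$
steps and reads, given access to that point and to the codeword of the chunk
containing word $j$.
\end{lemma}

\begin{proof}
For $f\in\W$, let
\[
  \Lambda_f(X)=\prod_{f'\in\W\setminus\{f\}}\frac{X-f'}{f-f'} .
\]
Define a matrix $A(Y)$ indexed by $\Gamma$. If configuration $\xi$ reads word $i$, the
entry $A(Y)_{\xi,\xi'}$ is the sum of $\Lambda_f(Y_i)$ over the answers $f$ that lead
to $\xi'$. If $\xi$ reads no word, its row is the indicator of its successor. Let
$\xi_0$ be the initial configuration, and set
\[
  E_{j,e}(Y)=\sum_{\xi\text{ halting with output }e}\bigl(A(Y)^T\bigr)_{\xi_0,\xi},
\]
where $A(Y)^T$ is the $T$-th power. The degree bound is immediate. On the true
history, $A$ is the transition matrix of a deterministic computation that halts within
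$T$ steps with output $y_j$. This gives the stated value.

An entry of $A(Y)$ can be computed in space $O(w)$. Compute entries of its powers
recursively, by
$(A^{2q})_{\xi,\xi'}=\sum_{\xi''}(A^q)_{\xi,\xi''}(A^q)_{\xi'',\xi'}$.
There are $\log T=O(w)$ levels. Each holds $O(w)$ bits and makes $2T$ recursive calls.
\end{proof}

A \emph{block} is a run of consecutive complete chunks. Divide a block of $b$ words
into consecutive \emph{segments} $G_1,\ldots,G_c$, so that both $c$ and the segment
lengths are at most $\lceil\sqrt b\rceil$. Write $y_{\rm old}$ for the words before
the block, and $G_{<\sigma}$ for the union of the segments before $G_\sigma$. For
$j\in G_\sigma$, define a polynomial in the variables $Y=(Y_i)_{i\in G_{<\sigma}}$ by
\begin{equation}
\label{eq:phi}
  \Phi_j(Y)=\sum_{\pi\in\W^{G_\sigma}}\pi_j
  \prod_{i\in G_\sigma}E_{i,\pi_i}\bigl(y_{\rm old},\,Y,\,\pi_{<i}\bigr).
\end{equation}
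The words $y_{\rm old}$ are constants in this expression. They will be recomputed when
needed and will occupy no registers.

\begin{lemma}[Segment polynomials]
\label{lem:segment}
The polynomial $\Phi_j$ has degree less than $2^r-1$, and
$\Phi_j(y_{G_{<\sigma}})=y_j$. It can be evaluated in space $O(w\sqrt b+w^2)$, with
$2^{O(w\sqrt b+w^2)}$ steps and reads, given access to its argument, to $y_{\rm old}$
and to the codewords of the block.
\end{lemma}

\begin{proof}
The degree is at most $NT2^w<2^r-1$. Substitute the true words for $Y$. If $\pi$ is
the true segment, every factor in the product is one. Otherwise, let $i$ be the first
index with $\pi_i\ne y_i$. The $i$-th factor is evaluated on the true history, so it
is zero. The sum is therefore $y_j$.

To evaluate~\eqref{eq:phi}, enumerate $\pi$ using $O(w\sqrt b)$ bits, keep a running
sum and product, and apply Lemma~\ref{lem:indicator} to each factor.
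\end{proof}

Enumerating the segment makes the degrees of its steps add. Substituting one step into
the next would make them multiply.

\subsection{Using the Later Code as Registers}

Partition the complete chunks into blocks $1,\ldots,J$, in the order of the text, and
let block $i$ contain $b_i$ words. Follow the code by a \emph{pad} of extra cells. We
call the concatenation of the code and the pad the \emph{tape}.

\begin{definition}[Feasible layout]
\label{def:feasible}
The partition and pad are \emph{feasible} if, for every $i$, at least $rb_i$ cells of
the tape come after the codewords of block $i$. The \emph{registers} of block $i$ are
the last $rb_i$ cells of the tape. They are read as field elements $R_j$, one for each
word $j$ of the block.
\end{definition}

The registers of different blocks overlap. The registers of a block may also overlap
the codewords of later blocks. They never overlap the codewords of that block or of
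an earlier one.

\begin{algorithm}[ht]
\caption{Reading word $j$, which lies in a block with segments $G_1,\ldots,G_c$}
\label{alg:fetch}
\begin{algorithmic}[1]
\Procedure{Fetch}{$j$}
  \State $e\gets R_j$
  \State \Call{Toggle}{$c$}
  \State $e\gets e+R_j$
  \State \Call{Toggle}{$c$}
  \State \Return $e$
\EndProcedure
\Statex
\Procedure{Toggle}{$\sigma$}
  \If{$\sigma=0$}
    \State \Return
  \EndIf
  \For{$\lambda\in\F\setminus\{0\}$}
    \State multiply the registers in $G_{<\sigma}$ by $\lambda$
    \State \Call{Toggle}{$\sigma-1$}
    \For{$j'\in G_\sigma$}
      \State $R_{j'}\gets R_{j'}+\Phi_{j'}(R_{G_{<\sigma}})$
        \Comment{read $y_{\rm old}$ by calling \textsc{Fetch}}
    \EndFor
    \State \Call{Toggle}{$\sigma-1$}
    \State multiply the registers in $G_{<\sigma}$ by $\lambda^{-1}$
  \EndFor
  \State \Call{Toggle}{$\sigma-1$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

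Algorithm~\ref{alg:fetch} gives the decoder. Its local variables are kept on a stack
outside the tape. The table of lengths is also outside the tape. We assume that block
boundaries can be computed in space $O(w)$.

\begin{proposition}[Reading from the compressed context]
\label{prop:fetch}
Let the layout be feasible and let word $j$ lie in block $i$. Suppose that the
codewords of blocks $1,\ldots,i$ are intact, while the rest of the tape has arbitrary
contents. Then \textsc{Fetch}$(j)$ returns $y_j$ and leaves the whole tape as it found
it. It uses $O(\Psi_i)$ bits of stack and $2^{O(\Psi_i)}$ time, where
\[
  \Psi_i=w\sum_{i'\le i}\bigl(\lceil\sqrt{b_{i'}}\rceil+w\bigr).
\]
\end{proposition}

\begin{proof}
We use induction on $i$. For $i=1$ there are no calls to earlier blocks.

\textbf{Step 1: Polynomial evaluations are correct.}
Apart from calls to earlier blocks, the procedure changes the tape only in the
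registers of block $i$. By feasibility, these changes leave the codewords of blocks
$1,\ldots,i$ intact. So the first call to an earlier block meets the induction
hypothesis. It returns the true word and restores the tape, and the same then holds
for each subsequent call.

During such a call, the registers and even the codewords of block $i$ may be altered.
The computation for block $i$ is suspended at that time, and they are restored before
it resumes. Thus every evaluation of a polynomial $\Phi_{j'}$ sees the true words
$y_{\rm old}$, the true codewords and an unchanging argument. Its value is accumulated
on the stack and then added to $R_{j'}$.

\textbf{Step 2: The effect of \textsc{Toggle}.}
We claim that, whatever the registers contain, \textsc{Toggle}$(\sigma)$ adds $y_{j'}$
to $R_{j'}$ for all $j'\in G_1\cup\cdots\cup G_\sigma$ and has no other net effect.
This is clear for $\sigma=0$. Assume it for $\sigma-1$, and let $\tau$ be the initial
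contents of the registers in $G_{<\sigma}$. In the iteration for $\lambda$, these
registers pass through the values
\[
  \tau\;\longrightarrow\;\lambda\tau\;\longrightarrow\;
  \lambda\tau+y_{G_{<\sigma}}\;\longrightarrow\;\lambda\tau\;\longrightarrow\;\tau,
\]
since the field has characteristic two. By Lemmas~\ref{lem:line}
and~\ref{lem:segment}, the total added to $R_{j'}$, for $j'\in G_\sigma$, is
\[
  \sum_{\lambda\ne0}\Phi_{j'}(\lambda\tau+y_{G_{<\sigma}})
  =\Phi_{j'}(y_{G_{<\sigma}})=y_{j'} .
\]
The final recursive call adds the words of the earlier segments. This proves the
claim. In \textsc{Fetch}, the two readings of $R_j$ therefore sum to $y_j$, and the
second call to \textsc{Toggle} undoes the first.

\textbf{Step 3: Resources.}
At most $c+1$ calls to \textsc{Toggle} are active for block $i$, each holding $O(w)$
bits. At most one polynomial evaluation is active for this block, because an
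evaluation calls only earlier blocks. By Lemma~\ref{lem:segment}, the block
contributes $O(w\sqrt{b_i}+w^2)$ bits to the stack. Block indices strictly decrease
along nested calls to \textsc{Fetch}, so the total is $O(\Psi_i)$.

Each call to \textsc{Toggle} makes fewer than $2^{r+1}$ recursive calls to itself.
Block $i$ therefore performs $2^{O(w\sqrt{b_i}+w^2)}$ steps, if a call to an earlier
block is counted as one step. Multiplying these bounds over the blocks gives the time
bound.
\end{proof}

\section{Composition of the Layers}
\label{sec:compose}

\subsection{Choosing the Blocks}

Long blocks save stack space but need many registers. For $0<\eta\le1$, define the
\emph{$\eta$-partition} of the $K$ complete chunks by working backward from the end.
When $d$ chunks have been assigned, the next block takes the preceding
\[
  q(d)=1+\lfloor\eta d\rfloor
\]
chunks, or all remaining chunks if there are fewer. For $\eta$ a power of two, the
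boundaries are found by running this recurrence.

\begin{lemma}[Geometric schedule]
\label{lem:schedule}
For $K\ge1$, the $\eta$-partition has $J=O(\eta^{-1}\log n)$ blocks, and
\[
  \sum_{i=1}^J\sqrt{b_i}\le7\sqrt{mK/\eta}.
\]
If the context is $(h,B)$-spread and $\eta\le hg/r$, a pad of $rm+\lceil B\rceil$
bits makes the layout feasible.
\end{lemma}

\begin{proof}
We have $q(d)\ge\max(1,\eta d)\ge(1+\eta d)/2$. Each block of full size thus multiplies
$1+\eta d$ by at least $1+\eta/2$. This quantity never exceeds $1+K$, which bounds
$J$.

Suppose that $d\le d'<d+q(d)$. Then $1+\eta d'\le1+2\eta d\le4q(d)$. Hence a block of
full size satisfies
\[
  \sqrt{q(d)}=\sum_{d'=d}^{d+q(d)-1}\frac1{\sqrt{q(d)}}
  \le\sum_{d'=d}^{d+q(d)-1}\frac2{\sqrt{1+\eta d'}} .
\]
Over all such blocks, these terms sum to at most
\[
  2+\frac2{\sqrt\eta}\sum_{d'=1}^{K-1}\frac1{\sqrt{d'}}\le6\sqrt{K/\eta}.
\]
At most one block is truncated, and it contributes at most $\sqrt K$. Multiplying by
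$\sqrt m$ converts chunks to words.

Finally, consider a block followed by $d$ complete chunks. These chunks contain $gmd$
tokens. By the spread condition and the lower bound in~\eqref{eq:length}, their
codewords have at least $hgmd-B$ bits. Including the pad, the block is followed by at
least
\[
  rm+hgmd\;\ge\;rm(1+\eta d)\;\ge\;rm\,q(d)
\]
cells. This is enough for its registers.
\end{proof}

\subsection{The Full Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The stored state.}
The array begins with a header of fixed length. The header contains the context
length, the table of codeword lengths, the buffer, and $O(w)$ bits of workspace. There
are at most $m$ table entries, each of $O(\log(ns))=O(w)$ bits. The header therefore
has
\[
  O(mw)=O\bigl(\sqrt{nvs}+s\bigr)=O(\rho)
\]
bits, where we used $h\le v$. The code comes next. By~\eqref{eq:length}, its length is
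at most $S(x)+m$.

\textbf{Step 2: Reading a token.}
A token in the buffer is read directly. For any other token, consider the
$\eta$-partitions for $\eta=1,\frac12,\frac14,\ldots$, stopping at the first value
that is at most $1/K$. All smaller values give the same partition, into single chunks.
For each candidate, the table determines the shortest feasible pad. Choose the
candidate that minimizes
\begin{equation}
\label{eq:cost}
  \text{pad length}+\Psi_J .
\end{equation}
This search takes space $O(w)$ and does not use $h$ or $B$. Place the pad and the
stack after the occupied part of the array, and call \textsc{Fetch}. By
Proposition~\ref{prop:fetch}, it returns the word containing the token and restores
the code and the pad. Then erase the stack.

To bound~\eqref{eq:cost}, let $\eta$ be the largest power of two that is at most
$hg/r$. Since $w=gv$ and $w\le r=O(w)$, we have $\eta\le1$ and $\eta=\Theta(h/v)$. Its
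partition is among the candidates. Lemma~\ref{lem:schedule} and the inequality
$mK\le n/g$ bound its cost by
\[
  O\!\left(rm+B+w\sqrt{\frac n{g\eta}}+\frac{w^2\log n}{\eta}\right)
  =O\!\left(B+v\sqrt{\frac{ns}h}+\frac vh\,s^2\log n\right).
\]
A token is thus read with $O(\rho)$ additional bits and in time $2^{O(\rho)}$.

\textbf{Step 3: Queries.}
Any procedure of space $O(w)$ that reads the context can now be run in the header,
with each read answered by Step~2. It makes $2^{O(w)}$ reads. This implements
\textsc{Token}, \textsc{Entry} and \textsc{Predict}.

\textbf{Step 4: Updates.}
\textsc{Append} writes the token to the buffer. If this completes a chunk, use
Lemma~\ref{lem:local}(a) and Step~3 to compute the length of its codeword. Reserve
that many cells after the old code, and fill them one bit at a time in the same way.
Until this is finished, reads use the buffer and the old chunks. The reserved cells
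are not part of the tape, and the pad and stack are placed after them. The old and new
codewords together have at most $S(x)+m$ bits. Finally, update the table and clear the
buffer.

\textsc{Pop} removes the last token of the buffer. If the buffer is empty, it first
copies the last complete chunk into the buffer by Step~2, and then erases that chunk's
codeword and table entry.

Every read in an update concerns a prefix of $x$, which is also $(h,B)$-spread. So
every operation uses at most $S(x)+O(\rho)$ bits and $2^{O(\rho)}$ time.
\end{proof}

Given random bits, the cache also generates text with exactly the model's
distribution. Draw a uniform integer below $Z(x)$ by rejection sampling, and compare it
with the cumulative sums of $a(\cdot\mid x)$. This takes $O(s)$ more bits.

\subsection{Sharing Prefixes Across Sessions}

For a finite prefix trie $\mathcal T$ of token sequences, let
\[
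  S(\mathcal T)=\sum_{\text{edges }(u,\,ut)\text{ of }\mathcal T}-\log P_{\M}(t\mid u).
\]
A shared prefix is counted once.

\begin{corollary}[A trie at its surprisal]
\label{cor:trie}
Let $\M$ be regular. Suppose that at most $k\le n$ sessions arrive one after another,
each token by token, and that their trie $\mathcal T$ has at most $n$ edges. Exact
predictions and KV entries can be served at every node of the trie using
\[
  S(\mathcal T)+O\bigl(\sqrt{n\log n}+k\log n\bigr)
\]
bits of working memory.
\end{corollary}

\begin{proof}
Number the edges in order of creation. The edges created by one session form a path
and receive consecutive numbers. A directory records, for each session, its first new
edge, the parent of that edge, and the session's current endpoint. This takes
$O(k\log n)$ bits. The parent of edge $e$ is $e-1$ unless the directory says otherwise.
Hence the $i$-th edge on any root path can be located in space $O(\log n)$.

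Store the edge labels, in order of creation, as a single context. Code label $e$ with
the distribution that $\M$ assigns after the root path leading to edge $e$. This
defines a regular model that reads the directory as part of its parameters. The parent
of an edge is recorded before its label is appended and never changes. Later directory
updates therefore affect no existing codeword, and the proof of
Theorem~\ref{thm:main} applies. The surprisal of the stored context is $S(\mathcal T)$.

When a token arrives, scan the edges for a child of the current endpoint with that
label. If there is one, move the endpoint. Otherwise append a new edge. This scan, and
the evaluation of $\M$ at any node, are queries of space $O(\log n)$ and are covered by
Step~3 above.
\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{KV cache compression.}
KIVI~\cite{kivi} and TurboQuant~\cite{turbo} reduce the number of bits per coordinate.
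Qasim et al.~\cite{qasim} recompute keys and values from the residual stream.
Magarshak~\cite{magarshak} gives the entropy bound from which we start, and proposes
predictive coding and prefix deduplication. Haris and Onak~\cite{ho} prove memory lower
bounds for attention on freely chosen keys and values. Those bounds are consistent with
ours, since here the vectors are functions of the tokens and of read-only weights.

\textbf{Compression with language models.}
The connection between prediction and arithmetic coding is classical~\cite{wnc}. It has
been studied for language models by Del\'etang et al.~\cite{deletang} and by Mazor,
Morgan and Pass~\cite{mmp}, and used for archived memory in~\cite{migro}. These works
measure the length of the stored code. We charge the memory used to read it as well.

\textbf{Compressed random access.}
Succinct representations give fast access to a string stored at its empirical entropy
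of order $o(\log_{|V|}n)$~\cite{sg,fv}. Trevisan, Vadhan and Zuckerman~\cite{tvz}
compress sources generated by logarithmic-space samplers, which cannot reread their
output. In both settings, a short state summarizes the past. Our models may reread all
of it at each step. We handle this larger class at a much higher cost in time.

\textbf{Catalytic computation.}
Buhrman et al.~\cite{bckls} introduced computation with a full memory that must be
restored. Lemma~\ref{lem:line} and the form of \textsc{Toggle} are due to Cook and
Mertz~\cite{cm}. Sharing one tape among nested catalytic subroutines appears in work of
Pyne~\cite{pyne}. Balancing the length of a segment against the number of segments
follows Williams~\cite{williams}, who simulates multitape time $t$ in space
$O(\sqrt{t\log t})$. For one-tape machines, the exponent has since been lowered to
$2/5$~\cite{onetape}.

Williams's simulation uses the fact that a stretch of computation touches few tape
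blocks. An attention layer has no such locality: transformers can implement
random-access memory~\cite{lssm}, which that simulation does not
cover~\cite[Remark~1.6]{williams}. What is new here is that the data being decoded also
supply the catalytic tape. The causal order of the code and the geometric schedule
allow the same bits to serve both purposes.

\section{Discussion}
\label{sec:discussion}

\subsection{Can the Overhead Be Reduced?}
\label{sec:barrier}

Our overhead has the same order as the space in Williams's simulation. A polynomially
smaller overhead would yield a new simulation of Turing machines.

\begin{proposition}[Consequence of a smaller overhead]
\label{prop:barrier}
Let $\rho'(n)\ge\log n$ be space constructible. Suppose that the memory bound of
Theorem~\ref{thm:main} held with $\rho'(n)$ in place of $\rho$ whenever $v=O(1)$,
$s=O(\log n)$, $h=1$ and $B=0$. Then $n$ steps of any multitape Turing machine, on an
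input of length at most $n$, could be simulated with $O(\rho'(n))$ free bits and $n$
catalytic bits.
\end{proposition}

\begin{proof}
Use the machine's input as $\theta$. A token is a pair consisting of a uniform bit and
a record of one transition: the new state, the symbols written and the head moves. The
model assigns probability one to the correct next record. It computes that record in
space $O(\log n)$, by summing earlier moves and finding the last write to each scanned
cell. Every possible token has surprisal exactly one.

Form the cache's array from the free bits followed by the catalytic bits
$\tau_1,\ldots,\tau_n$. At step $i$, call \textsc{Predict} to learn the next record,
read and clear $\tau_i$, and append the pair. The cache uses at most $O(\rho'(n))+i$
cells, so it never reaches $\tau_{i+1}$. The last record gives the outcome. Then, for
$i=n,\ldots,1$, read token $i$, pop it, and write $\tau_i$ back into the cell that has
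been released.
\end{proof}

We know of no such simulation with $n^{1/2-\varepsilon}$ free bits. This is an obstacle
to improving the theorem, and not a lower bound.

\subsection{Limitations and Open Problems}

The running time is far too large for deployment. The memory bound is also asymptotic:
at present-day depths and context lengths, its lower-order terms need not be small.
Three questions remain.

\begin{itemize}[leftmargin=2em]
\item \textbf{Time.} Which models admit an exact cache with $S(x)+o(n)$ bits and
  polynomial time per operation?
\item \textbf{Long deterministic stretches.} With unbounded logits, a long stretch of
  text can have almost no surprisal and so provide almost no workspace. The overhead
  is still sublinear by Remark~\ref{rem:regimes}(c), but we have not shown that it is
  $n^{1/2+o(1)}$.
\item \textbf{Lossy caches.} Under which distortion measures can the rate--distortion
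  function of the cache be attained as total working memory?
\end{itemize}

\subsection{Conclusion}

For a regular model, storing a context and running exact inference on it require the
same number of bits, up to $O(\sqrt{n\log n})$. The sequential Shannon limit is
therefore the true memory cost of an exact KV cache. Any larger linear cost in a
practical system is a payment for speed.

\end{document}
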